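# Recycling Randomness with Relative Error: Gaussian Kernel Expansions in $O(n\log n)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a structured random matrix that can be applied to a vector in $O(n\log n)$ time and whose output, on any fixed number of inputs, has a density within a factor $1\pm n^{-A}$ of the density produced by a dense Gaussian matrix. The constant $A$ is arbitrary and there is no additive error. Consequently, for every nonlinearity, all absolute moments and all tail probabilities of the resulting kernel estimate agree with those of unstructured random features up to the same factor. Choromanski and Sindhwani (2016) compared moments of a fixed order up to an additive error, and later tail bounds lose logarithmic factors or restrict the size of the dataset. We also obtain binary embeddings, Johnson–Lindenstrauss maps and restricted isometries with as few rows as Gaussian matrices need, in $O(n\log n)$ time, for every target dimension up to $n$. The number of plane rotations in the underlying orthogonal transform is optimal up to a constant.

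## 1. Introduction

Random feature methods represent a data vector $x\in\mathbb R^n$ by
$$\Psi(x)=k^{-1/2}\,s(Mx),$$
where $M$ is a random $k\times n$ matrix and the nonlinearity $s$ acts on each coordinate. When $M$ is a standard Gaussian matrix $G$, inner products of features estimate a kernel and concentrate like averages of $k$ independent terms (Rahimi & Recht, 2007). The price is $O(kn)$ time per data vector.

Structured matrices lower this cost to $O((n+k)\log n)$. Le et al. (2013) introduced the Fastfood matrix for this purpose. Choromanski & Sindhwani (2016) placed it in a family called the $\mathcal P$-model, and their main theorem bounds the difference between the $d$-th moments of the structured and unstructured estimates. An additive bound of this kind says little about rare events, and rare events determine how many features a large dataset requires. We show that the running time of Fastfood is compatible with essentially no statistical loss, even on events of arbitrarily small probability.

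The paper makes three contributions.

- We construct a random orthogonal matrix from $O(n\log n)$ operations on pairs of coordinates. On any fixed number of vectors it matches a Haar rotation in relative error (Section 3).
- We use it to replace $G$. The comparison covers all nonlinearities, moments and tail events at once, and it transfers the standard Gaussian embedding theorems to a fast matrix (Section 4).
- We show that the size of the orthogonal transform is optimal, and that a $\mathcal P$-model can give such a comparison only if it recycles no randomness (Section 4).

## 2. Background and Preliminaries

### 2.1 Random Embeddings and the $\mathcal P$-model

For a Borel function $s:\mathbb R\to\mathbb C$, write
$$\tilde{\mathcal K}_M(x,z)=\frac1k\sum_{j=1}^k\operatorname{Re}\Big[s((Mx)_j)\,\overline{s((Mz)_j)}\Big],\qquad \mathcal K(x,z)=\mathbb E\,\tilde{\mathcal K}_G(x,z).$$
The choice $s(u)=e^{iu}$ gives the Gaussian kernel. The sign function and the ReLU give the angular and arc-cosine kernels.

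A $\mathcal P$-model is an $m\times n$ matrix with rows $g^TP_i$. Here $g$ is a standard Gaussian vector whose length $t$ is the *budget of randomness*, and the matrices $P_i\in\mathbb R^{t\times n}$ have unit columns and are independent of $g$. Data are first multiplied by $D_1HD_0$, where $H=H_n$ is the normalized Walsh–Hadamard matrix and the $D_i$ are diagonal matrices of random signs. Under coherence assumptions, Theorem 4.1 of Choromanski & Sindhwani (2016) states that for large $n$
$$\big|\mathbb E\tilde{\mathcal K}_{\mathcal P}^d-\mathbb E\tilde{\mathcal K}_G^d\big|=O(p_{gen}+p_{struct}+d\epsilon).\tag{1}$$
For circulant matrices, the term $p_{struct}$ is small only when $\epsilon\gg n^{-1/4}$.

### 2.2 Later Guarantees for Structured Matrices

Below, $l$ is the number of data points, $\epsilon$ the accuracy and $\delta$ the failure probability.

**Kernels.** The closest result is due to Mahabadi et al. (2026). For Fastfood and the Gaussian kernel they prove the tail bound
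$$\delta+2\exp\big(-k\epsilon^2/(4\log(2n/\delta))\big).\tag{2}$$
This requires a factor $\log(n/\delta)$ more features than $G$ does. Cherapanamjeri & Nelson (2022) approximate the Gaussian kernel uniformly on a ball of radius $\rho$ with $\tilde O(n\rho^2/\epsilon^2)$ features.

**Binary embeddings.** For circulant sign features, Dirksen & Stollenwerk (2018) bound the variance by $O(1/k+n^{-1/2})$. Oymak (2016) uses $O(\epsilon^{-3}\log l)$ bits when $\log l$ is below roughly $n^{1/3}$. With random thresholds added, Dirksen et al. (2022) encode Euclidean distances with optimally many bits as long as $k\le n/\mathrm{polylog}(n)$.

**Linear embeddings.** Following Ailon & Chazelle (2009), the target dimension $O(\epsilon^{-2}\log l)$ was obtained in $O(n\log n)$ time for $\log l$ up to roughly $\sqrt n$ (Ailon & Liberty, 2009; Jain et al., 2022). Ailon & Rauhut (2014) treat restricted isometries in a similar range. Bounds without this restriction carry extra logarithms in the dimension (Krahmer & Ward, 2011; Sun & Xu, 2026).

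### 2.3 Kac's Walk

A step of Kac's walk rotates a uniformly chosen pair of coordinates by a uniform angle. On one vector, the walk mixes in total variation in $O(n\log n)$ steps (Pillai & Smith, 2017). Pillai et al. (2026) prove Wasserstein mixing of a fixed number of vectors in $O(n\log^2n)$ steps, and Chen et al. (2026) study a parallel version on several vectors. Kac's walk alone cannot give relative error, since at any finite time it has left a coordinate vector untouched with positive probability.

## 3. Structured Matrices from Plane Rotations

### 3.1 Mixers

A *gate* is an orthogonal matrix that acts on at most two coordinates. A random matrix has *size* at most $g$ if it is always given as a product of at most $g$ gates. We count exact real arithmetic operations.

**Definition 3.1 (Mixer).** A random orthogonal $n\times n$ matrix $W$ is an *$(r,\eta)$-mixer* if, for every $X\in\mathbb R^{n\times r}$ and every Borel $f\ge0$,
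$$(1-\eta)\,\mathbb Ef(OX)\le\mathbb Ef(WX)\le(1+\eta)\,\mathbb Ef(OX),$$
where $O$ is Haar distributed on the orthogonal group.

### 3.2 Building Blocks

All dimensions and block lengths here are powers of two, and all random factors are independent. The *$a$-blocks* are the $n/a$ consecutive intervals of $a$ coordinates. An *$a$-rotation* applies an independent Haar matrix to each $a$-block.

**Uncertainty matrix.** Let $U=\Pi_1HD_1HD_2H\Pi_2$, with uniform permutations $\Pi_i$ and random signs $D_i$. This matrix is drawn once and then frozen. We use only that its small submatrices have small norm (Lemma A.1).

**Spreading layer.** For $a\in\{2,b\}$, let $V_{a,b}=(H_{n/b}\otimes I_b)\,O_2UO_1$, where $O_1,O_2$ are $a$-rotations. This layer makes the norms of the $b$-blocks nearly equal.

**Smoothing layer.** Let $b'$ be the least power of two exceeding $r$. Call the last $b'$ coordinates of each $b$-block *inner* and the others *outer*. The layer $R_b$ applies nine copies of $V_{b,b}$, then a $b$-rotation, and then one Haar matrix to all $b'n/b$ inner coordinates.

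**Kac layer.** The layer $K_b$ applies $V_{2,b}$ and then runs $\lceil Cb\log b\rceil$ steps of Kac's walk independently inside each $b$-block.

### 3.3 Construction of Random Feature Maps

The constants $C,\alpha,j,m,n_0$ depend only on $r$ and are chosen in the Appendix. For $n\le n_0$, the mixer is a Haar matrix. For $n>n_0$, take $b\in[n^\alpha,2n^\alpha)$ and $b_1\in[n^{\alpha/3},2n^{\alpha/3})$. Let $\tilde R$ be $R_b$ with each Haar matrix replaced, recursively, by a mixer of the same dimension. The mixer in dimension $n$ applies, in order:

- $2m$ copies of $K_{b_1}$;
- $j$ copies of $\tilde R$;
- $j$ copies of $\tilde R^T$.

The first stage matches Haar measure up to a small relative error and an additive error of about $\exp(-n^{1-2\alpha/3})$. The other two stages have a density bounded by $\exp(Cn^{1-\alpha}\log n)$. The product of these two quantities is tiny, so the additive error becomes a relative one. The result is an $(r,1/n)$-mixer, and repeating it reduces the error further.

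To form the feature map for arbitrary $k$ and $n$, let $\bar n$ be the least power of two with $\bar n\ge\max(k,n,2)$.

- Draw two $(r,\eta/3)$-mixers $W_1,W_2$ in dimension $\bar n$.
- Draw a bidiagonal matrix $\Sigma$ with independent chi-distributed entries: $\chi_{\bar n},\dots,\chi_1$ on the diagonal and $\chi_{\bar n-1},\dots,\chi_1$ below it.
- Let $M$ be the upper left $k\times n$ corner of $W_2\Sigma W_1$, and return $\Psi(x)=k^{-1/2}s(Mx)$.

## 4. Theoretical results

All proofs are in the Appendix. The main result is the following.

**Theorem 4.1.** *Fix $r\ge1$. There is a choice of the frozen matrices such that the following holds for all $k,n\ge1$ and $\eta\in(0,1)$. The matrix $M$ can be stored and applied at cost*
$$O_r\big((n+k)\log((n+k)/\eta)\big),$$
*and for every $X\in\mathbb R^{n\times r}$ and every Borel $f\ge0$,*
$$(1-\eta)\,\mathbb Ef(GX)\le\mathbb Ef(MX)\le(1+\eta)\,\mathbb Ef(GX).$$

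When $k$ and $1/\eta$ are polynomial in $n$, the cost is $O((n+k)\log n)$, as for Fastfood. The frozen matrices do not depend on the data. A random draw of all of them is valid with probability at least $0.99$, and all statements below assume a valid choice. Kernel approximation needs only $r=2$.

**Theorem 4.2.** *Let $r=2$. For every $s$, all $x,z\in\mathbb R^n$, every $d\in\mathbb N$ and every $\epsilon>0$, the following hold whenever the Gaussian quantities are finite:*
$$\big|\mathbb E\tilde{\mathcal K}_M^d-\mathbb E\tilde{\mathcal K}_G^d\big|\le\eta\,\mathbb E|\tilde{\mathcal K}_G|^d,$$
$$\big|\operatorname{Var}\tilde{\mathcal K}_M-\operatorname{Var}\tilde{\mathcal K}_G\big|\le\eta\operatorname{Var}\tilde{\mathcal K}_G,$$
$$\mathbb P\big(|\tilde{\mathcal K}_M-\mathcal K|\ge\epsilon\big)\le(1+\eta)\,\mathbb P\big(|\tilde{\mathcal K}_G-\mathcal K|\ge\epsilon\big).$$

For $|s|\le1$, the right side of (1) is thus replaced by $n^{-A}$, for any constant $A$ and uniformly in $d$. Because the error is relative, it also survives union bounds of any size.

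**Corollary 4.3.** *Let $r=2$ and $\eta=1/2$, so that $M$ is applied in time $O((n+k)\log(n+k))$. Let $\epsilon,\delta\in(0,1)$.*

1. *If $|s|\le1$, then $\mathbb P(|\tilde{\mathcal K}_M-\mathcal K|\ge\epsilon)\le3e^{-k\epsilon^2/2}$. Hence $k=O(\epsilon^{-2}\log(l/\delta))$ features approximate all kernel values on $l$ points with probability $1-\delta$. For $s=\operatorname{sign}$, this embeds normalized angles into the Hamming cube with additive error $\epsilon$.*
2. *With probability $1-\delta$, the map $M/\sqrt k$ preserves squared distances among $l$ points up to $1\pm\epsilon$ for $k=O(\epsilon^{-2}\log(l/\delta))$. It does so for all $p$-sparse vectors for $k=O(\epsilon^{-2}(p\log(en/p)+\log(1/\delta)))$.*
3. *With probability $1-e^{-n}$, the Gaussian kernel is approximated within $\epsilon$ uniformly on a ball of radius $\rho\ge1$ for $k=O(n\epsilon^{-2}\log(2\rho/\epsilon))$.*

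Part 1 removes both the logarithm and the additive term from (2). Parts 1 and 2 place no restriction on $l$ or $p$. Part 3 reduces the dependence on the radius from quadratic to logarithmic. All of these results rest on the next theorem.

**Theorem 4.4.** *For every $r$ there is $C_r$ such that, for every power of two $n\ge2$ and every $\eta\in(0,1)$, the construction gives an $(r,\eta)$-mixer of size at most $C_r\,n\log(n/\eta)$.*

The last statement shows that this size is optimal for polynomially small $\eta$, and explains why we leave the $\mathcal P$-model.

**Proposition 4.5.**

1. *Every $(1,1/2)$-mixer has size at least $\frac14n\log_2(n/3)$.*
2. *Let $S$ be an $m\times n$ $\mathcal P$-model composed with any orthogonal preprocessing independent of $g$. Suppose that, for some finite $C$, we have $\mathbb Ef(SX)\le C\,\mathbb Ef(GX)$ for all $X\in\mathbb R^{n\times2}$ and $f\ge0$. Then $t\ge mn$.*
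3. *Take the circulant $\mathcal P$-model with $k=m=n$ a power of four, and the Gaussian kernel. For some $x,z$ in the unit ball, the error exceeds $1/3$ with probability at least $e^{-C\sqrt n}$. For $M$ this probability is at most $3e^{-n/18}$.*

## 5. Conclusions

On any fixed number of inputs, a matrix with the running time of Fastfood can reproduce the law of a dense Gaussian embedding in relative error. The result is asymptotic: the constants are large and we report no experiments. Compared with a circulant matrix, the construction stores a logarithmic factor more numbers, and it is unbiased only up to the error $\eta$. We do not know an explicit choice of the frozen matrices.

## Appendix

### A.0 Notation and standard facts

The positive constants $c,C$ depend only on $r$ and may change from line to line. In the lemmas, $n$ is a sufficiently large power of two and $\ell=\log n$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

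Let $\mathcal V$ be the manifold of *frames*, the $n\times r$ matrices with orthonormal columns, and let $\sigma$ be its uniform measure. Every $n\times r$ matrix is a frame times an $r\times r$ matrix, so it suffices to verify Definition 3.1 on $\mathcal V$. We call $v$ *tangent at $X$* if $X^Tv$ is antisymmetric.

Throughout, $b$ is a power of two with $\ell^{64}\le b\le\sqrt n$, and
$$N=n/b,\qquad F=H_N\otimes I_b.$$
The index $B$ runs over the $b$-blocks, and $X_B$ consists of the rows of $X$ in $B$. Put $S_B(X)=NX_B^TX_B$. For a frame, these matrices average to $I$.

Let $\mathcal U$ consist of the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ for $i<j$. By polarization, a symmetric matrix $S$ of order at most $2r$ satisfies
$$\|S-I\|_{op}\le C\max_{u\in\mathcal U}|u^TSu-1|.\tag{3}$$

We use four known facts.

**(F1) Concentration** (Ledoux, 2001). Each of the following deviates from its mean by more than $CLt$ with probability at most $2e^{-t^2}$:

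- a convex $L$-Lipschitz function of independent signs;
- a $1$-Lipschitz function of independent uniform points on spheres in $\mathbb R^a$, $a\ge2$, of radii at most $L\sqrt a$.

Also, under a product measure on $p$ coordinates, the Hamming distance to a set of measure at least $1/2$ exceeds $t$ with probability at most $2e^{-t^2/(4p)}$.

**(F2) Dudley's inequality** (Vershynin, 2018, Section 8.1). Suppose a process has subgaussian increments on a metric space with covering numbers $\mathcal N(u)$, and vanishes at some point. With probability $1-2e^{-t^2}$, its supremum is at most $C\big(\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+t\cdot\mathrm{diam}\big)$.

**(F3) Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1). Let $\Gamma_1,\dots,\Gamma_N$ be jointly Gaussian vectors, each standard, with joint covariance at most $\kappa I$. For $f_i\ge0$,
$$\mathbb E\prod_if_i(\Gamma_i)\le\prod_i\big(\mathbb Ef_i(\Gamma_i)^\kappa\big)^{1/\kappa}.$$

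**(F4) Rows of a uniform frame** (Eaton, 1989, Chapter 7). Delete $q$ rows from a uniform $p\times r$ frame, where $r\le q\le p-r$. The remaining matrix $Y$ has Lebesgue density $\omega(p,q)\det(I-Y^TY)^{(q-r-1)/2}$ on $\{Y^TY\prec I\}$, where
$$\omega(p,q)=\pi^{-(p-q)r/2}\frac{\gamma(p)}{\gamma(q)},\qquad\gamma(p)=\prod_{i=0}^{r-1}\Gamma\Big(\frac{p-i}2\Big).$$

Stirling's formula gives $\log\gamma(p)=\frac{rp}2\log\frac p{2e}+O(\log p)$. For $q=p/2$ and large $p$, it follows that the density of $\sqrt p\,Y$ is at most $p^C$ times the standard Gaussian density. Indeed, each eigenvalue $y$ of $Y^TY$ contributes $(1-y)^{(q-r-1)/2}e^{py/2}\le C(e/2)^{p/4}$ to the ratio, and the normalizing constants contribute at most $p^C(2/e)^{rp/4}$.

### A.1 The uncertainty matrix

Step 1 below is the chaining argument of Rudelson & Vershynin (2008); Dirksen et al. (2022) prove a related estimate. Step 3 is the extrapolation method of Bourgain & Tzafriri (1991), as presented by Tropp (2008). Sun & Xu (2026) also apply that method to Hadamard products.

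**Lemma A.1.** *With probability at least $1-1/n$, the matrix $U$ has the following property. If $|S|,|T|\le\delta n$, then*
$$\|U_{S,T}\|_{op}\le C\delta^{1/4},$$
*provided that $\delta\le\ell^{-16}$ or that $S,T$ are unions of $b$-blocks for some $b\ge\ell^{64}$.*

*Proof.* Put $\delta_0=\ell^{-16}$, $E_i=HD_iH$ and $A=HD_1E_2$, so that $U=\Pi_1A\Pi_2$. Let $\|A\|_{p,q}$ be the largest operator norm of a submatrix with at most $p$ rows and $q$ columns. Let $\mathcal S_p$ be the set of $p$-sparse vectors in the unit ball.

*Step 1: small square submatrices.* Let $Q,Q'$ be orthogonal with entries bounded by $\ell/\sqrt n$, and let $D$ be a random sign matrix. The process $\langle Qx,DQ'y\rangle$ on $\mathcal S_p\times\mathcal S_p$ has subgaussian increments for the metric $\|Q(x-x')\|_\infty+\|Q'(y-y')\|_\infty$. The diameter is at most $4L$, where $L=\ell\sqrt{p/n}$.

Each $x\in\mathcal S_p$ is the mean of a random vector with values in $\{0,\pm\sqrt p\,e_i\}$. By Hoeffding's inequality, some average of $C\ell(L/u)^2$ such values is within $u$ of $x$ in the norm $\|Q\cdot\|_\infty$. Hence $\log\mathcal N(u)\le C(L\ell/u)^2$. For $u\le n^{-2}$ we use the volume bound $\log\mathcal N(u)\le2n\log(6/u)$ instead. By (F2), with probability $1-n^{-3}$,
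$$\|Q^TDQ'\|_{p,p}\le CL\ell^2\le\ell^4\sqrt{p/n}.$$

The entries of $E_2$ are bounded by $\ell/\sqrt n$ except with probability $2n^2e^{-\ell^2/2}$. So the estimate applies to $E_1$, $E_2$ and $A$. With probability $1-Cn^{-2}$,
$$\|E_1\|_{\delta n,\delta n},\ \|E_2\|_{\delta n,\delta n},\ \|A\|_{\delta n,\delta n}\le\delta^{1/4}\qquad\text{for all }\delta\le\delta_0.\tag{4}$$

*Step 2: thin submatrices.* Let $p=\lfloor n\ell^{-26}\rfloor$ and $\delta\ge\delta_0$, and condition on a $D_2$ for which $E_2$ satisfies (4). For $x\in\mathcal S_p$, write $E_2x=y+z$, where $y$ keeps the entries larger than $(\delta_0n)^{-1/2}$ in absolute value. By (4), $\|y\|\le\ell^{-4}\le\delta^{1/4}$.

Consider the Euclidean norm of the $\lfloor\delta n\rfloor$ largest entries of $HD_1z$. Its mean is at most
$$(\delta n)^{1/4}\big(\mathbb E\|HD_1z\|_4^4\big)^{1/4}\le(3\delta)^{1/4}.$$
It is convex and $(\delta_0n)^{-1/2}$-Lipschitz in the signs. By (F1), it exceeds $C\delta^{1/4}$ with probability at most $2e^{-n\ell^{-24}}$.

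Take a $1/2$-net on each support, using at most $(5n)^p\le e^{2n\ell^{-25}}$ points in total. Take a union bound over these points and over the values of $\lfloor\delta n\rfloor$. The same argument applies to $A^T=HD_2E_1$. With probability $1-Cn^{-2}$,
$$\|A\|_{\delta n,p},\ \|A\|_{p,\delta n}\le C\delta^{1/4}\qquad\text{for all }\delta\ge\delta_0.\tag{5}$$
Fix $A$ satisfying (4) and (5).

*Step 3: typical submatrices.* Let $S$ and $T$ contain each index independently with probability $t$. Put $q=\lceil\ell\rceil$ and
$$\varphi(t)=\mathbb E\operatorname{tr}(A_{S,T}A_{S,T}^T)^q.$$
Expanding the trace shows that $\varphi(t)=\sum_{i\le2q}a_it^i$ is a polynomial. On $[0,1]$ we have $0\le\varphi\le n$. On $[0,\delta_0/2]$, (4) and Chernoff's bound give $\varphi\le2n\delta_0^{q/2}$.

By V. A. Markov's coefficient bound, a polynomial of degree $2q$ bounded by $1$ on $[0,1]$ has coefficients at most $C^q$ in absolute value. Applying this on both intervals gives
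$$|a_i|\le C^qn\min(1,\delta_0^{q/2-i}).$$
For $t\in[\delta_0,1]$, every term therefore satisfies $|a_i|t^i\le C^qn\,t^{q/2}$. Since $n\le e^q$, we get $\varphi(t)\le C^qt^{q/2}$. Hence $\|A_{S,T}\|_{op}\le Ct^{1/4}$ with probability at least $1/2$. Call such pairs $(S,T)$ good.

*Step 4: all unions of blocks.* Let $\delta_0\le\delta\le1/4$ and $t=2\delta$. By (F1) and Chernoff's bound, two things hold except with probability $e^{-cn\ell^{-52}}$. First, $\delta n\le|S|,|T|\le4\delta n$. Second, some good pair $(S_0,T_0)$ has $|S\setminus S_0|,|T\setminus T_0|\le p$. Then (5) gives
$$\|A_{S,T}\|_{op}\le\|A_{S_0,T_0}\|_{op}+\|A\|_{p,4\delta n}+\|A\|_{4\delta n,p}\le C\delta^{1/4}.$$

Passing to subsets, the same bound holds for independent uniform sets of prescribed sizes at most $\delta n$. The permutations $\Pi_1,\Pi_2$ send each fixed pair of sets to such a pair. The block partitions are nested, so there are at most $4^{n\ell^{-64}}$ pairs of unions of blocks, and a union bound applies. The range $\delta\le\delta_0$ is covered by (4), and the range $\delta>1/4$ is trivial. ∎

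From now on $U$ is fixed and has this property.

### A.2 Spreading

Define the convex set
$$\mathcal C_a=\{z:\text{every }a\text{-block of }z\text{ has squared norm at most }a/n\}$$
and the function
$$\Theta(z)=\Big(\sum_B\big(\|z_B\|-\|z\|/\sqrt N\big)^2\Big)^{1/2}.$$
This function is $2$-Lipschitz, and $\operatorname{dist}(z,\|z\|\,\mathcal C_b)\le\Theta(z)$. Splitting a vector into peaks and a flat part, and spreading it by repeated uncertainty estimates, are familiar techniques (Indyk, 2007; Ailon & Liberty, 2009; Krahmer & Ward, 2011).

**Lemma A.2.** *Let $x$ be a unit vector.*

1. *We have $\mathbb P\big(\Theta(V_{2,b}x)>Cb^{-1/16}\big)\le Ce^{-N}$.*
2. *If $y$ is the image of $x$ under nine independent copies of $V_{b,b}$, then $\mathbb Ee^{cn\Theta(y)^2}\le e^{CN}$.*

*Proof.* Let $z\in\lambda\mathcal C_a$, let $O$ be an $a$-rotation, and let $b^{-1/2}\le t\le1$. We claim that each of the following has probability at least $1-2e^{-t^2n}$:
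$$\Theta(FOz)\le C\lambda t,\tag{6}$$
$$\operatorname{dist}(UOz,\lambda\mathcal C_b)\le C\lambda t,\tag{7}$$
$$\operatorname{dist}(UOz,\lambda^3\mathcal C_a)\le C/\lambda+C\lambda t.\tag{8}$$

By (F1) with $L=\lambda/\sqrt n$, it suffices to bound the means. The vector $Oz$ is centered, with covariance at most $\lambda^2I/n$. Every $1$-Lipschitz function of it has variance at most $C\lambda^2/n$.

For (6), the variable $\xi=\|(FOz)_B\|$ has $\mathbb E\xi^2=\|z\|^2/N$, because the $b$-blocks of $Oz$ are independent and centered. Also $\mathbb E(\xi-\sqrt{\mathbb E\xi^2})^2\le2\operatorname{Var}\xi$. Summing over $B$ gives $\mathbb E\Theta^2\le C\lambda^2/b$.

For (7), we have $\mathbb E\|(UOz)_B\|\le\lambda/\sqrt N$. So the mean squared distance is at most the sum of the variances, which is at most $C\lambda^2/b$.

For (8), the norm $\xi$ of an $a$-block of $UOz$ has $\mathbb E\xi^4\le C\lambda^4a^2/n^2$. Apply $(\xi-h)_+^2\le\xi^4/h^2$ with $h^2=\lambda^6a/n$, and sum over the $n/a$ blocks. The mean squared distance is at most $C/\lambda^2$.

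Now take $\lambda=t^{-1/4}$. Write $x=x'+z$, where $x'$ keeps the $a$-blocks of squared norm above $\lambda^2a/n$. These blocks cover at most $t^{1/2}n$ coordinates, and $z\in\lambda\mathcal C_a$. Split $UO_1x'$ in the same way. By Lemma A.1, its large blocks have total norm at most $Ct^{1/8}$. That lemma applies for every $t$ when $a=b$, and for $t=b^{-1/2}$ when $a=2$.

Together with (8), this puts $UO_1x$ within $Ct^{1/8}$ of $2\lambda^3\mathcal C_a$. Apply (6) to the nearest point of that set. With probability $1-4e^{-t^2n}$,
$$\Theta(V_{a,b}x)\le Ct^{1/8}+C\lambda^3t\le Ct^{1/8}.\tag{9}$$
Taking $a=2$ and $t=b^{-1/2}$ proves part 1.

For part 2, (7) followed by (6) shows that a vector $z\in C\mathcal C_b$ satisfies $\Theta(V_{b,b}z)\le Ct$ with probability $1-4e^{-t^2n}$. Suppose that after $i<8$ layers the vector is $z_i+w_i$, with $z_i\in C\mathcal C_b$ and $\|w_i\|\le Ct^{i/8}$. This holds for $i=0$. Apply the last estimate to $z_i$, and (9), rescaled, to $w_i$. This gives the same decomposition for $i+1$.

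Thus $\|w_8\|\le Ct$, and the ninth layer gives $\mathbb P(\Theta(y)>Ct)\le Ce^{-t^2n}$ for all $t\in[b^{-1/2},1]$. Since $\Theta(y)\le2$, integrating this tail proves part 2. ∎

### A.3 A crude density bound

We first show that the matrices $S_B$ are rarely close to singular. Step 2 uses the scatter estimator of Kent & Tyler (1991). Mahabadi et al. (2026) applied an inequality of type (F3) to Fastfood.

**Lemma A.3.** *There is a constant $\lambda_0\in(0,1/2]$ such that, for every frame $X$,*
$$\mathbb E\prod_B\max\Big(1,\frac{\lambda_0}{\lambda_{\min}(S_B(V_{b,b}X))}\Big)^{cb}\le n^{CN}.$$

*Proof. Step 1: every direction occupies many blocks.* Let $d_\delta(y)$ be the distance from $y$ to the vectors supported on at most $\delta N$ blocks. Choose a constant $\delta_1$, a negative power of two, for which the bound of Lemma A.1 is at most $1/4$. Put $\delta=\delta_1/128$. We claim that for every unit $x$ and every $\tau>0$,
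$$\mathbb P\big(d_\delta(UO_1x)\le\tau\big)\le(C\tau)^{\delta n}.\tag{10}$$

Suppose first that $d_{\delta_1}(x)\le1/4$. Then any $\delta_1N$ blocks of $UO_1x$ have total norm at most $1/2$. So $d_\delta(UO_1x)>1/2$ always, and (10) holds.

Suppose next that $d_{\delta_1}(x)>1/4$. The blocks other than the largest $\delta_1N$ have squared norms at most $1/(\delta_1N)$, and these sum to more than $1/16$. Hence at least $\delta_1N/32=4\delta N$ blocks have $\|x_B\|^2\ge1/(32N)$. Select half of the coordinates in each of $4\delta N$ such blocks, which gives $p=2\delta n$ coordinates. By (F4) for a single column, these coordinates of $O_1x$ have joint density at most $(C\sqrt n)^p$.

On the event in (10), they form a point of the unit ball that is within $\tau$ of one of at most $2^N$ fixed subspaces of dimension $p/2$. Each such neighborhood has volume at most $(C/\sqrt p)^p\tau^{p/2}$. This proves (10).

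Let $Y=UO_1X$ and $\tau_*=\min_{\|u\|=1}d_\delta(Yu)$. Apply (10) on a $\tau$-net of size $(3/\tau)^r$ in the unit sphere of $\mathbb R^r$. This gives $\mathbb P(\tau_*\le\tau)\le(C\tau)^{\delta n/2}$. So for some constant $\tau_0>0$,
$$\mathbb E\max(1,\tau_0/\tau_*)^{\delta n/4}\le2.\tag{11}$$

*Step 2: reweighting.* Fix $Y$ with $\tau_*>0$, and write $S_B=S_B(Y)$. For every unit $u$, at least $\delta N$ blocks satisfy $u^TS_Bu\ge\tau_*^2$. Otherwise, deleting those blocks would show that $d_\delta(Yu)<\tau_*$.

Put $\kappa=2r/\delta$. For $\Lambda\succ0$, define
$$\mathcal J(\Lambda)=\log\det\Lambda+\frac\kappa N\sum_B\log\big(1+\operatorname{tr}(\Lambda^{-1}S_B)/\kappa\big).$$
We have $\mathcal J(I)\le r$ and $\mathcal J(\Lambda)\ge\log\det\Lambda$. Testing on an eigenvector for the least eigenvalue $\lambda$ of $\Lambda$ gives
$$\mathcal J(\Lambda)\ge r\log\lambda+2r\log\frac{\tau_*^2}{\kappa\lambda}=r\log\frac{\tau_*^4}{\kappa^2\lambda}.$$
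So $\{\mathcal J\le r\}$ is compact, and $\mathcal J$ has a minimizer $\Lambda$ with $\lambda_{\min}(\Lambda)\ge\tau_*^4/(e\kappa^2)$.

Put $w_B=(1+\operatorname{tr}(\Lambda^{-1}S_B)/\kappa)^{-1}\le1$. The first-order condition, together with $w_B\operatorname{tr}(\Lambda^{-1}S_B)\le\kappa$, gives
$$\Lambda=\frac1N\sum_Bw_BS_B,\qquad w_BS_B\preceq\kappa\Lambda.\tag{12}$$

*Step 3: decoupling.* The first $b/2$ rows of $\sqrt n\,(O_2Y)_B$ are distributed as $\Xi_BS_B^{1/2}$. Here the $\Xi_B$ are independent, and each is $\sqrt b$ times the upper half of a uniform $b\times r$ frame. We bound $S_i(FO_2Y)$ from below using only the first $b/2$ rows of block $i$. By (F4), at the cost of a factor $n^{CN}$, we may take the $\Xi_B$ to be standard Gaussian.

Write $\Xi_B=\sqrt{w_B}\,\Xi_B'+\sqrt{1-w_B}\,\Xi_B''$ with independent standard Gaussian matrices, and condition on the $\Xi_B''$. The first $b/2$ rows of block $i$ of $\sqrt n\,FO_2Y$ then become $(\Gamma_i+A_i)\Lambda^{1/2}$, where $A_i$ is fixed and
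$$\Gamma_i=\sum_B(H_N)_{iB}\sqrt{w_B}\,\Xi_B'S_B^{1/2}\Lambda^{-1/2}.$$
By (12), each $\Gamma_i$ is standard Gaussian and their joint covariance is at most $\kappa I$. The resulting lower bound for the least eigenvalue in block $i$ is $\lambda_{\min}(\Lambda)\zeta_i$, where $\zeta_i=s_{\min}(\Gamma_i+A_i)^2/b$.

The least singular value $s_{\min}$ is at least $r^{-1/2}$ times the least distance from a column to the span of the others. Given the other columns, such a distance is the norm of a shifted standard Gaussian vector of dimension at least $b/4$. Hence $\mathbb P(\zeta_i\le\epsilon)\le(C\epsilon)^{b/8}$. It follows that $\mathbb E\max(1,\epsilon_0/\zeta_i)^{b/16}\le2$ for some constant $\epsilon_0>0$. By (F3),
$$\mathbb E\prod_i\max(1,\epsilon_0/\zeta_i)^{b/(16\kappa)}\le2^N.\tag{13}$$

Take $\lambda_0\le\epsilon_0\tau_0^4/(e\kappa^2)$. The product in the lemma is then bounded by
$$\max(1,\tau_0/\tau_*)^{4cn}\prod_i\max(1,\epsilon_0/\zeta_i)^{cb}.$$
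For small $c$, (13) and then (11) finish the proof. ∎

**Lemma A.4.** *For every frame $X$, the law of $R_bX$ has a density $q$ with respect to $\sigma$, and $\int q^{1+c}\,d\sigma\le n^{CN}$.*

*Proof.* Let $Y$ be the frame after the nine spreading layers, and write $S_B=S_B(Y)$. Since the $S_B$ average to $I$,
$$\Phi:=-b\sum_B\log\det S_B=b\sum_B(\operatorname{tr}S_B-r-\log\det S_B).$$
For $y>0$ we have
$$y-1-\log y\le C\min(|y-1|,|y-1|^2)+\log^+(\lambda_0/y),$$
and $\min(|y-1|,|y-1|^2)\le C(\sqrt y-1)^2$. Apply the first inequality to the eigenvalues of $S_B$, then (3), then the second inequality. This yields
$$\Phi\le Cn\sum_{u\in\mathcal U}\Theta(Yu)^2+rb\sum_B\log^+\frac{\lambda_0}{\lambda_{\min}(S_B)}.$$
Lemma A.2, Lemma A.3 for the ninth layer, and Hölder's inequality give
$$\mathbb Ee^{c\Phi}\le n^{CN}.\tag{14}$$

Fix $Y$ with $\Phi<\infty$, and put $n'=b'N$. The next $b$-rotation turns block $B$ into $\Xi_B(S_B/N)^{1/2}$, where the $\Xi_B$ are now independent uniform $b\times r$ frames. Let $\beta_B$ be the Gram matrix of the inner rows of $\Xi_B$. The Gram matrix of all inner rows of the rotated frame is
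$$\Lambda=\frac1N\sum_BS_B^{1/2}\beta_BS_B^{1/2}\preceq I.$$
Concavity of $\log\det$ gives $\det\Lambda\ge\prod_B(\det S_B\det\beta_B)^{1/N}$.

After the final Haar matrix, the inner rows are uniform given the outer rows, subject to having Gram matrix $\Lambda$. The same is true under $\sigma$. So the output has a density $q_Y$ with respect to $\sigma$, equal to the ratio of the two densities of the outer rows. By (F4),
$$q_Y\le\frac{\omega(b,b')^N\prod_B\det(S_B/N)^{-(b-b')/2}}{\omega(n,n')(\det\Lambda)^{n'/2}}\le\frac{\omega(b,b')^NN^{r(n-n')/2}}{\omega(n,n')}\;e^{\Phi/2}\prod_B(\det\beta_B)^{-b'/2}.$$

The last fraction is at most $n^{CN}$. Indeed, the powers of $\pi$ cancel, and the leading terms of its logarithm are
$$\frac{rn}2\Big(\log\frac b{2e}+\log N-\log\frac n{2e}\Big)=0.$$
All remaining terms are $O(N\log n)$.

By (F4), the inner rows of $\Xi_B$ have density at most $b^C$ on a bounded set. The function $\det(Z^TZ)^{-1/2}$ is locally integrable on $\mathbb R^{b'\times r}$, because it is a product of inverse distances to subspaces of codimension at least $b'-r+1\ge2$. Hence $\mathbb E(\det\beta_B)^{-1/2}\le b^C$.

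The integral $\int q_Y^{1+c}d\sigma$ is the mean of $q_Y^c$ at the output. For $c\le1/b'$ it is therefore at most $n^{CN}e^{c\Phi/2}$. Since $q=\mathbb Eq_Y$, Jensen's inequality and (14) complete the proof. ∎

### A.4 Mixing with an exponentially small additive error

We transport a tangent vector $v$ along with the frame $X$. A spreading layer multiplies both by the same matrix. A Kac step is a matrix $e^{\theta A}$ with $A=e_ie_j^T-e_je_i^T$. Before multiplying $X$ and $v$ by it, we make the correction
$$v\leftarrow v-\frac{\langle v,AX\rangle}{\|AX\|^2+1/n}\,AX.\tag{15}$$
This rule is linear in $v$, preserves tangency, and changes only rows $i$ and $j$. It decreases $\|v\|^2$ by at least $\langle v,AX\rangle^2/(\|AX\|^2+1/n)$.

The rule is an infinitesimal form of the couplings of Oliveira (2009) and Pillai et al. (2026). The weighted potential below avoids the extra logarithm in the latter paper.

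**Lemma A.5.** *Run Kac's walk in dimension $b$, using (15) with $1/b$ in place of $1/n$. Suppose that $\frac12I\preceq X^TX\preceq2I$ and that $v$ is tangent at $X$. After $Cb\log b$ steps, the transported vector $v'$ satisfies $\mathbb E\|v'\|^2\le b^{-2}\|v\|^2$.*

*Proof.* Let $x_i$ and $y_i$ be the squared norms of row $i$ of $X$ and of $v$. Put
$$Q=b\sum_ix_i\big(y_i+x_i\|v\|^2\big).$$
After rows $i,j$ are rotated, $x_i$ and $x_j$ become $\frac12(x_i+x_j)(1\pm\varrho\cos(2\theta+\phi))$ for some $\varrho\in[0,1]$ and some $\phi$. The same form holds for $y_i,y_j$, and (15) does not increase $y_i+y_j$. So the new value of $x_iy_i+x_jy_j$ has mean at most $\frac34(x_i+x_j)(y_i+y_j)$. Likewise, the new value of $x_i^2+x_j^2$ has mean at most $\frac34(x_i+x_j)^2$.

Average over the pair, using that $\sum x_i\le2r$ and that $\|v\|$ does not increase. The change in one step satisfies
$$\mathbb E\Delta Q\le\big(-Q/2+C_1\|v\|^2\big)/b.\tag{16}$$

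Suppose that $Q\le4C_1\|v\|^2$. The number $\langle v,AX\rangle$ is the $(i,j)$ entry of $\Omega=vX^T-Xv^T$. By tangency,
$$\|\Omega\|^2=2\|vX^T\|^2+2\|X^Tv\|^2\ge\|v\|^2.$$
Row $i$ of $\Omega$ has squared norm at most $4(y_i+x_i\|v\|^2)$. Thus the rows and columns with $x_i>64C_1/b$ contribute at most $8Q/(64C_1)\le\|v\|^2/2$ to $\|\Omega\|^2$. For the remaining pairs, $\|AX\|^2=x_i+x_j\le C/b$. Therefore
$$\mathbb E\Delta\|v\|^2\le-c_1\|v\|^2/b.\tag{17}$$

Let $\mathcal L=\|v\|^2+c_1Q/(2C_1)$. If $Q\le4C_1\|v\|^2$, then (16) and (17) give $\mathbb E\Delta\mathcal L\le-c\mathcal L/b$. Otherwise, (16) gives $\mathbb E\Delta Q\le-Q/(4b)$, and the same conclusion follows. Initially $\mathcal L\le Cb\|v\|^2$, so iterating proves the lemma. ∎

**Lemma A.6.** *Let $v$ be tangent at a frame $X$. With probability at least $1-e^{-n/b^2}$, the layer $K_b$ transports $v$ to a vector of norm at most $b^{-1/100}\|v\|$.*

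*Proof.* Assume $\|v\|=1$. Let $Z$ be a matrix with at most $2r$ orthonormal columns that span the columns of $X$ and $v$. Apply the spreading layer, and keep the names $X,v,Z$ for the images.

For a unit vector $z$, Cauchy–Schwarz gives $\sum_B\big|\|z_B\|^2-1/N\big|\le2\Theta(z)$. By Lemma A.2 and (3), with probability $1-Ce^{-N}$,
$$\frac1N\sum_B\|S_B(Z)-I\|_{op}\le C\epsilon^2,\qquad\epsilon=b^{-1/32}.$$
Fix a spreading layer for which this holds. Call $B$ good if $\|S_B(Z)-I\|_{op}\le\epsilon$. At most $C\epsilon N$ blocks are not good. Their total contribution to $\|v\|^2$ is at most
$$\frac1N\sum_{B\text{ not good}}\big(1+\|S_B(Z)-I\|_{op}\big)\le C\epsilon,$$
and the Kac steps do not increase it.

On a good block, put $\tilde X=\sqrt NX_B$ and $\tilde v=\sqrt Nv_B$. This rescaling turns (15) into the rule of Lemma A.5. We have $\|\tilde X^T\tilde X-I\|_{op}\le\epsilon$ and $\|\tilde v\|^2\le2$. Also $\|\tilde X^T\tilde v-X^Tv\|\le\epsilon$, so the symmetric part $E$ of $\tilde X^T\tilde v$ has norm at most $\epsilon$.

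Subtracting $\tilde X(\tilde X^T\tilde X)^{-1}E$, which has norm at most $2\epsilon$, makes $\tilde v$ tangent at $\tilde X$. The transport is linear and does not increase norms. By Lemma A.5, the final value of $\|\tilde v\|^2$ has mean at most $C\epsilon^2$.

These final values lie in $[0,2]$ and are independent across blocks. By Hoeffding's inequality, the good blocks contribute at most $C\epsilon$ except with probability $e^{-\epsilon^2N/2}$. The final norm is then at most $Cb^{-1/64}\le b^{-1/100}$. The total failure probability is at most $e^{-n/b^2}$. ∎

We now turn contraction into a bound on a logarithmic gradient. Integration by parts against an adapted control that leaves a small residual follows Hairer & Mattingly (2006). Pillai & Smith (2026) use a discrete Malliavin argument for Kac's walk. Here the residual is inverted on the event that it is small, and we keep track of the exponentially small probability of the complement.

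**Lemma A.7.** *Fix $\alpha\in(0,1/4]$. Let $b\ge n^{\alpha/3}$, let $m=\lceil3300/\alpha\rceil$, and let $W$ be a product of $2m$ independent copies of $K_b$. For $n$ large in terms of $r$ and $\alpha$, every frame $X$ and every bounded Borel $f\ge0$ satisfy*
$$\Big|\mathbb Ef(WX)-\int f\,d\sigma\Big|\le n^{-3}\int f\,d\sigma+n^{22}e^{-n/b^2}\sup f.$$

*Proof.* By scaling and approximation, assume that $f$ is smooth and $0\le f\le1$.

*The control.* Let $\theta_1,\dots,\theta_J$ be the Kac angles in order of application, so $J\le n^2$. Let $A_e$ be the generator of step $e$, and let $W_e$ be the product of all factors applied before it. Put
$$a_e=W_e^TA_eW_eX,\qquad\tau_e=(\|a_e\|^2+1/n)^{-1},\qquad L_ew=w-\tau_e\langle a_e,w\rangle a_e.$$
The vector $a_e$ is tangent at $X$. Among the Kac angles, it depends only on those before $\theta_e$. Writing $\partial_e=\partial/\partial\theta_e$, we have $\partial_e(WX)=Wa_e$. The contraction $L_e$ is the rule (15) pulled back to $X$.

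Let $P_X$ be the orthogonal projection onto the tangent space at $X$. Define
$$\rho_1=L_{J/2}\cdots L_1P_X,\qquad\rho_2=L_J\cdots L_{J/2+1}P_X,\qquad\rho=\rho_2\rho_1.$$
For tangent $w$, telescoping gives
$$w-\rho w=\sum_e\xi_e(w)\,a_e,\qquad\xi_e(w)=\tau_e\langle a_e,L_{e-1}\cdots L_1w\rangle.\tag{18}$$
The linear functional $\xi_e$ has norm at most $\sqrt n$ and does not depend on $\theta_e$.

*The residual.* Let $h=\|\rho_1\|^2+\|\rho_2\|^2$, using Hilbert–Schmidt norms. In each half of the walk, apply Lemma A.6 $m$ times to every vector of an orthonormal basis of the tangent space. For the second half, condition on the first. Since $b^{-m/100}\le n^{-11}$ and the dimension is at most $nr$,
$$\mathbb P(h>n^{-20})\le p:=n^2e^{-n/b^2}.\tag{19}$$

The derivative of $a_e$ in any Kac angle, or in any unit direction of $X$, has norm at most $2\sqrt r$. The map $a\mapsto a\otimes a/(\|a\|^2+1/n)$ is $2\sqrt n$-Lipschitz. The derivative of $P_X$ in a unit direction has Hilbert–Schmidt norm at most $C$. So each such derivative of $\rho_1$ or $\rho_2$ has norm at most $CJ\sqrt n\le n^3$.

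Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Put $\chi=\chi_0(n^{20}h)$. On the support of $\chi$ we have $\|\rho_i\|\le2n^{-10}$. There, by the product rule, the first derivatives of $\rho$ and of $h$ are at most $Cn^{-7}$. Hence the first derivatives of $\chi$ are at most $Cn^{13}$, and they vanish unless $h>n^{-20}$.

*Integration by parts.* Let $u(X)=\mathbb E[\chi f(WX)]$, and let $v$ be a unit tangent vector at $X$. On the support of $\chi$, put $w=(I-\rho)^{-1}v$. This vector is tangent, $\|w\|\le2$, and $\|\partial_ew\|\le Cn^{-7}$. By (18), $v=\sum_e\xi_e(w)a_e$. Therefore
$$\partial_v[f(WX)]=\sum_e\xi_e(w)\,\partial_e[f(WX)].$$
Integrating by parts in the independent uniform angles gives
$$\partial_vu=\mathbb E\Big[f(WX)\Big(\partial_v\chi-\sum_e\xi_e(w)\,\partial_e\chi-\chi\sum_e\xi_e(\partial_ew)\Big)\Big].$$
By (19), the first two terms contribute at most $Cn^{15.5}p$. The last sum is at most $Cn^{-4.5}$ in absolute value. Hence
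$$|\partial_vu|\le n^{-4}(u+n^{20}p).$$

Any two frames are joined by a path of length at most $C$, obtained by rotating one column at a time. So any two values of $u+n^{20}p$ have ratio at most $e^{Cn^{-4}}$. Finally, $0\le\mathbb Ef(WX)-u(X)\le p$, and $\int\mathbb Ef(WX)\,d\sigma(X)=\int f\,d\sigma$ by invariance. These three facts give the lemma. ∎

### A.5 Proofs of the results of Section 4

**Proof of Theorem 4.4.** We first show by induction on $n$ that Section 3.3 gives an $(r,1/n)$-mixer. For $n\le n_0$ it is a Haar matrix, which has size at most $n^2$. Let $n>n_0$ and $N=n/b$.

*Density of the last two stages.* The layer $R_b$ contains $19N$ Haar matrices of order $b$ and one of order $b'N<n$. Each acts on an $r$-column matrix that is independent of it. Replace them one at a time by the mixers from the induction hypothesis. Each replacement multiplies the mean of a nonnegative function by at most $2$.

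Put $Tf(X)=\mathbb Ef(\tilde RX)$. By Lemma A.4 and Hölder's inequality, there is a constant $p_0>1$ such that
$$\sup_X|Tf(X)|\le n^{CN}\|f\|_{L^{p_0}(\sigma)}.$$
The operator $T$ is also a contraction on $L^1(\sigma)$. By the Riesz–Thorin theorem, $T:L^p\to L^q$ has norm at most $n^{CN}$ whenever
$$1-1/p=(1-1/p_0)(1-1/q).$$

Take $j=\lceil p_0\rceil$, so that $(1-1/p_0)^j<1/2$. Chaining these bounds gives $\sup|T^jf|\le n^{CN}\|f\|_{L^2}$. By duality, $(T^*)^j:L^1\to L^2$ has norm at most $n^{CN}$. Also $T^*f(X)=\mathbb Ef(\tilde R^TX)$. So the product $\hat R$ of the last two stages, whose operator is $T^j(T^*)^j$, satisfies
$$\mathbb P(\hat RX\in E)\le n^{CN}\sigma(E)\tag{20}$$
for every frame $X$ and every Borel set $E$.

*Removing the additive error.* Apply Lemma A.7 with block length $b_1$ to $f(X)=\mathbb P(\hat RX\in E)$. Here $\int f\,d\sigma=\sigma(E)$, and (20) bounds $\sup f$. The full construction $W$ therefore satisfies
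$$|\mathbb P(WX\in E)-\sigma(E)|\le\Big(n^{-3}+n^{22}\exp\big(-\tfrac14n^{1-2\alpha/3}+Cn^{1-\alpha}\log n\big)\Big)\sigma(E).$$
For $n_0$ large, the right side is at most $\sigma(E)/n$. This completes the induction.

*Size.* Let $g(n)$ be the size of the construction. Hadamard matrices and permutations have size $O(n\log n)$, so
$$g(n)\le C_0\big(Ng(b)+g(b'N)\big)+C_\alpha\,n\log n,\qquad C_0=38j.$$
The number $j$ comes from Lemma A.4, whose constants are uniform in $b$. Hence $C_0$ does not depend on $\alpha$, and we may choose $\alpha=1/(4C_0)$.

Suppose that $g(n')\le C_*n'\log n'$ for all $2\le n'<n$. Then the first term is at most
$$C_0C_*\big(\alpha n\log n+n+b'n^{1-\alpha}\log n\big)\le\tfrac12C_*\,n\log n$$
for $n>n_0$, where $n_0$ does not depend on $C_*$. Taking $C_*=2\max(C_\alpha,n_0)$ proves $g(n)\le C_*n\log n$.

*Frozen matrices.* One matrix $U$ is needed for each power of two above $n_0$. By Lemma A.1, the probability that any of them fails is at most $2/n_0$. We take $n_0\ge200$.

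*Smaller error.* Now let $T$ be the operator of the $(r,1/n)$-mixer, and let $\Pi f=\int f\,d\sigma$. We have $\sup|(T-\Pi)f|\le\|f\|_{L^1}/n$ and $T^i-\Pi=(T-\Pi)^i$. So a product of $i$ independent copies is an $(r,n^{-i})$-mixer. Take $i=\lceil\log(1/\eta)/\log n\rceil$. ∎

**Proof of Theorem 4.1.** By padding $X$ with zero rows and ignoring output rows, we may assume $k=n=\bar n$. Householder bidiagonalization writes $G=Q_2\Sigma Q_1$, with $Q_1,Q_2$ orthogonal and $\Sigma$ distributed as in Section 3.3 (Dumitriu & Edelman, 2002). Let $O_1,O_2$ be independent Haar matrices. Then $O_2GO_1$ has the law of $G$ and also the law of $O_2\Sigma O_1$.

In $\mathbb Ef(W_2\Sigma W_1X)$, replace $W_2$ by $O_2$ and then $W_1$ by $O_1$, each time conditioning on the other factors. The mean changes by a factor between $(1-\eta/3)^2$ and $(1+\eta/3)^2$. The cost follows from Theorem 4.4. ∎

**Proof of Theorem 4.2.** The estimate is a Borel function of $M[x,z]$. Apply Theorem 4.1 to the positive and negative parts of its $d$-th power, and to the indicator of the tail event. For the variance, use $\operatorname{Var}Y=\min_a\mathbb E(Y-a)^2$. ∎

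**Proof of Corollary 4.3.** Part 1 follows from Hoeffding's inequality for $G$, Theorem 4.2, and a union bound over pairs.

For part 2, the chi-square tail bound and Theorem 4.1 give, for every unit $x$,
$$\mathbb P\big(\big|\|Mx\|^2/k-1\big|>\epsilon\big)\le3e^{-k\epsilon^2/8}.$$
For $l$ points, take a union bound over the normalized differences. For sparse vectors, use accuracy $\epsilon/2$ on a $1/4$-net of each coordinate sphere. This takes at most $\binom np9^p$ points, and the supremum of a quadratic form on a sphere is at most twice its maximum on such a net, in absolute value.

For part 3 we may assume $k\ge4n$. With probability $1-e^{-k/2}$, we have $\|M\|_{op}\le\|\Sigma\|_{op}\le3\sqrt{2k}$. On this event, the estimate $k^{-1}\sum_j\cos((Mw)_j)$ is $5$-Lipschitz in $w=x-z$, while the kernel is $1$-Lipschitz. Apply part 1 with accuracy $\epsilon/2$ on an $\epsilon/12$-net of the ball of radius $2\rho$. This net has at most $(C\rho/\epsilon)^n$ points. ∎

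**Proof of Proposition 4.5.** Part 1 is the entropy argument of Ailon (2013). Let $\mathcal H(W)=-\sum_{i,j}W_{ij}^2\log_2W_{ij}^2$, so $\mathcal H(I)=0$. A gate preserves the squared mass of its two rows in each column, so it changes $\mathcal H$ by at most $2$. By Jensen's inequality, a uniform unit vector $u$ has expected entropy at least $-\log_2\mathbb E\sum_iu_i^4\ge\log_2(n/3)$. Applying the mixer property to each column gives $\mathbb E\mathcal H(W)\ge\frac12n\log_2(n/3)$.

For part 2, write the entries of $S$ as $\langle g,w_i\rangle$ for $i\le mn$. The vectors $w_i\in\mathbb R^t$ are independent of $g$, and $\sum_i\|w_i\|^2=mn$. Any two entries lie in at most two columns of $S$. So for all $\lambda$ and $i\ne j$, the assumption gives
$$\mathbb Ee^{\lambda^2\|w_i\|^2/2}\le Ce^{\lambda^2/2},\qquad\mathbb Ee^{\lambda^2\|w_i\pm w_j\|^2/2}\le Ce^{\lambda^2}.$$
Letting $\lambda\to\infty$ shows that $\|w_i\|\le1$ and $\|w_i\pm w_j\|^2\le2$ almost surely. Hence all the $w_i$ have norm one and are orthogonal, so $t\ge mn$.

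For part 3, let $y$ be the normalized indicator of the multiples of $\sqrt n$ in $\{0,\dots,n-1\}$. Take $x=Hy$ and $z=0$. Both $x$ and $y$ have $\sqrt n$ nonzero entries, so $D_1HD_0x=y$ with probability at least $4^{-\sqrt n}$.

The image of $y$ under a Gaussian circulant matrix consists of $\sqrt n$ independent standard Gaussians, each repeated $\sqrt n$ times. With probability at least $e^{-C\sqrt n}$, all of them lie in $[-0.1,0.1]$. The estimate then exceeds $0.99$, while $\mathcal K(x,0)=e^{-1/2}<0.61$. The bound for $M$ is part 1 of Corollary 4.3. ∎
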